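# Conditions under Which Barzilai–Borwein-Like Half Thresholding Finds the Global $L_{1/2}$ Minimizer from Every Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract** The Barzilai–Borwein-like iterative half thresholding algorithm of Wu, Sun and Li is known to approach stationary points of the $L_{1/2}$ regularized problem. We give conditions under which it solves the problem globally, once its stopping test is switched off. Let the loss be smooth, convex and nonnegative, with curvature bounded above and below along sparse directions. Suppose that some stationary point has moderate loss and $\ell_1$ norm, large nonzero entries, and a small gradient off its support. Then this point is the unique global minimizer, and the iterates converge to it R-linearly from every starting point.

For a fixed vector in $\{0,\pm1\}^n$ with $s\le n^{1-\beta}$ nonzero entries, where $\beta>0$ is fixed, and for a suitable fixed regularization parameter, such global recovery takes $\Theta(s\log n)$ Gaussian measurements. Half thresholding with the usual constant steplength takes $\Theta((s\log n)^{3/5}n^{2/5})$. With continuation, the Barzilai–Borwein-like algorithm recovers all $s$-sparse vectors from $O(s\log(en/s))$ Gaussian measurements.

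**Keywords** $L_{1/2}$ regularized problem · Global minimizer · Barzilai–Borwein steplength · Nonmonotone line search · Compressed sensing

**Mathematics Subject Classification** 90C26 · 65K05 · 94A12

## 1 Introduction

The subject of this paper is the $L_{1/2}$ regularized problem

$$\min_{x\in R^n}F(x)\triangleq f(x)+\rho\sum_{i=1}^n|x_i|^{1/2}.\tag{1.1}$$

Throughout, $\rho>0$, and $f$ is convex and nonnegative with an $L_f$-Lipschitz gradient. The main example is

$$f(x)=\tfrac12\|Ax-b\|^2,\qquad A\in R^{m\times n}.\tag{1.2}$$

This case is already strongly NP-hard [6], and $x=0$ is a strict local minimizer whatever the data.

Xu et al. [23] introduced the iterative half thresholding algorithm (IHTA), a proximal gradient method whose convergence theory requires a steplength below $1/L_f$. Wu, Sun and Li [21] combined half thresholding with the Barzilai–Borwein (BB) steplength [1] and a nonmonotone line search [10]. Their method, BBIHTA, belongs to the same family as those of [9,20]. They proved that its accumulation points are stationary and that $\varepsilon$ scaled stationarity is reached in $O(\varepsilon^{-2})$ iterations. In their experiments it was much faster than IHTA and recovered the signal slightly more often. Stationarity explains neither observation, since even $x=0$ is stationary.

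Other analyses of proximal methods for such problems establish convergence to a critical point, or a linear rate near a local minimizer [4,13,24]. Recovery guarantees are available for schemes that use a prescribed sparsity level [3,17], or continuation or truncation [12]. Zhang and Zhang [25] showed that global minimizers of concave regularized problems are good estimators, and related them to sparse local solutions.

For weakly convex penalties such as SCAD and MCP, Loh and Wainwright [14] proved, under restricted strong convexity, that all stationary points in an $\ell_1$ ball lie near the signal. No theorem of that kind can hold for (1.1). A guarantee from arbitrary starting points must therefore show that the algorithm leaves strict local minimizers. To our knowledge, no such guarantee has been published for half thresholding applied to a fixed problem (1.1).

We prove the following results for BBIHTA without its stopping test.

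1. **Global convergence (Theorem 3.2).** Suppose that $f$ is smooth and strongly convex along sparse directions, and that a sparse vector $z$ satisfies the size condition (A2) below. From every starting point, the iterates approach an explicit neighborhood of $z$. If $z$ is a separated stationary point (Definition 3.1), then it is the unique global minimizer and the iterates converge to it. The ratio of the two curvature bounds need not be close to one.

2. **Complexity (Theorems 4.1 and 4.2).** In the separated case, an $\varepsilon$ global minimizer is found in $k_0+O(\log(1/\varepsilon))$ iterations. The number $k_0$ is explicit for every starting point. On an explicit sublevel set it grows only doubly logarithmically with $L_f$. For least squares, continuation gives recovery without the size and separation conditions.

3. **Gaussian measurements (Theorems 5.1 and 5.3).** For a fixed sparse sign vector with $s\le n^{1-\beta}$ and a suitable fixed $\rho$, global recovery from every starting point takes $\Theta(s\log n)$ measurements with BBIHTA. It takes $\Theta((s\log n)^{3/5}n^{2/5})$ with IHTA.

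The proofs rest on a feedback between the two ingredients of the algorithm. After a step of length $1/\lambda$, each nonzero entry contributes at least $\rho^{4/3}\lambda^{-1/3}$ to $F$. An iterate with bounded objective value therefore has $O(\lambda^{1/3})$ nonzero entries. The BB quotient measures curvature only on such supports, so the next value of $\lambda$ is $O(\lambda^{1/3})$. The steps lengthen until they no longer depend on $L_f$, and under our conditions such steps leave every spurious stationary point.

Counting nonzero entries through the objective value goes back at least to [6] and [21, Theorem 3.3]. That adaptive steplengths can exploit restricted curvature is known when sparsity is imposed [3] or maintained by warm starts [18,22]. Here the algorithm creates the sparsity itself.

Section 2 states the algorithm and collects basic facts. Section 3 proves global convergence, and Sect. 4 gives the complexity bounds. Section 5 compares BBIHTA with IHTA on Gaussian measurements, and Sect. 6 discusses the limits of the results.

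## 2 Preliminaries and the Algorithm

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|x\|_0$ for the number of nonzero entries of $x$. The vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere. Put

$$\varphi(t)=\rho|t|^{1/2},\qquad P(x)=\sum_i|x_i|^{1/2},\qquad \Phi(x)=\rho P(x).$$

The half thresholding step of length $1/\lambda$ is

$$H_\lambda(x)=\arg\min_y\ \nabla f(x)^T(y-x)+\frac\lambda2\|y-x\|^2+\Phi(y),\tag{2.1}$$

where a tie in any coordinate is resolved in favor of zero. Define

$$a_\lambda=(\rho/\lambda)^{2/3},\qquad T_\lambda=\tfrac32\lambda a_\lambda=\tfrac32\rho^{2/3}\lambda^{1/3}.$$

By [23] or [21, Lemma 2.2],

$$(H_\lambda(x))_i\ne0\iff|\lambda x_i-\nabla_if(x)|>T_\lambda.\tag{2.2}$$

Problem (2.1) is separable. Hence, for $y=H_\lambda(x)$, $d=y-x$ and any index set $J$,

$$\nabla f(x)^Td_J+\frac\lambda2\|d_J\|^2+\Phi(y_J)\le\Phi(x_J).\tag{2.3}$$

We describe the optimality conditions of (2.1) by the closed sets

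$$G_\lambda=\{(0,g):|g|\le T_\lambda\}\cup\{(t,\varphi'(t)):|t|\ge a_\lambda\},$$

which increase with $\lambda$.

**Lemma 2.1**

*(i) If $y=H_\lambda(x)$ and $g=-\nabla f(x)-\lambda(y-x)$, then $(y_i,g_i)\in G_\lambda$ for all $i$.*

*(ii) Suppose that $x$ minimizes $F$ along the $i$th coordinate and that $f(x+te_i)\le f(x)+t\nabla_if(x)+\lambda t^2/2$ for all $t$. Then $(x_i,-\nabla_if(x))\in G_\lambda$.*

*(iii) Every $(t,g)\in G_\lambda$ satisfies $|g|\le T_\lambda$, $tg=\varphi(t)/2$ and $\varphi(t)\le\lambda t^2$. If $t\ne0$, then also $|g|\le T_\lambda/3$ and $\varphi(t)\ge\rho^{4/3}\lambda^{-1/3}$.*

*Proof* Let $v=x_i-\nabla_if(x)/\lambda$. Both (i) and (ii) concern a global minimizer $t$ of $u\mapsto\lambda(u-v)^2/2+\varphi(u)$, together with $g=\lambda(v-t)$. In (ii), $t=x_i$ is such a minimizer because, up to a constant, this function majorizes $F$ along the coordinate and touches it at $x_i$.

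If $t=0$, comparison with $u=\pm a_\lambda$ gives $|g|\le\lambda a_\lambda/2+\varphi(a_\lambda)/a_\lambda=T_\lambda$. If $t\ne0$, then $g=\varphi'(t)$, and comparison with $u=0$ gives

$$\varphi(t)\le\lambda t^2/2+tg=\lambda t^2/2+\varphi(t)/2.$$

This means $|t|\ge a_\lambda$. Part (iii) follows from $\varphi(a_\lambda)=\lambda a_\lambda^2=\rho^{4/3}\lambda^{-1/3}$ and $\varphi'(a_\lambda)=T_\lambda/3$. □

The method of [21] can be written as follows.

**Algorithm 2.1** (BBIHTA) Choose $x^0\in R^n$, $0<\lambda_{\min}<\lambda_{\max}$, $\bar\lambda\in[\lambda_{\min},\lambda_{\max}]$, $\gamma\in(0,1)$, $1<\sigma_1<\sigma_2$ and an integer $M\ge0$. Repeat the following steps for $k=0,1,\dots$.

*Step 1.* Put $\lambda_k=\bar\lambda$ and $\bar F_k=\max_{0\le j\le\min(k,M)}F(x^{k-j})$.

*Step 2.* Compute $x^{k+1}=H_{\lambda_k}(x^k)$ and $d^k=x^{k+1}-x^k$. Unless

$$F(x^{k+1})\le\bar F_k-\gamma\|d^k\|^2,\tag{2.4}$$

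multiply $\lambda_k$ by any factor in $[\sigma_1,\sigma_2]$ and repeat this step.

*Step 3.* Let $\bar\lambda$ be the projection onto $[\lambda_{\min},\lambda_{\max}]$ of

$$\lambda_k^{BB}=(d^k)^T\big(\nabla f(x^{k+1})-\nabla f(x^k)\big)/\|d^k\|^2,$$

with $\lambda_k^{BB}=0$ if $d^k=0$.

*Remark 2.1* The version in [21] stops when $x^k$ is exactly stationary. We must omit that test, because it is always passed at $x=0$. The rule for $d^k=0$ is the usual safeguard of [2]. It is invoked only at a stationary point, so the two versions coincide for as long as the original one runs. Our results hold for every initial $\bar\lambda$ and every choice of factors in Step 2.

The next statement collects Propositions 2.2 and 2.3, Remark 2.1 and Lemma 3.1 of [21]. Their proofs do not use the stopping test.

**Proposition 2.1** *Algorithm 2.1 is well defined. The sequence $\{\bar F_k\}$ is nonincreasing, $F(x^k)\le F(x^0)$, $d^k\to0$, and*

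$$\lambda_{\min}\le\lambda_k\le\lambda^+\triangleq\max\{\lambda_{\max},\sigma_2(L_f+2\gamma)\}.$$

Our first assumption is restricted smoothness, with an integer $K\ge1$ and a constant $L>0$.

**(A1)** $f(x+d)\le f(x)+\nabla f(x)^Td+\frac L2\|d\|^2$ for all $x$ and all $d$ with $\|d\|_0\le K$.

In compressed sensing with columns of norm about one, $L$ is a constant while $L_f$ is at least of order $n/m$.

**Lemma 2.2** *Assume (A1), and let $\|d\|_0\le N$ and $L'=L(1+N/K)$. Then*

$$f(x+d)\le f(x)+\nabla f(x)^Td+\frac{L'}2\|d\|^2,\qquad d^T(\nabla f(x+d)-\nabla f(x))\le L'\|d\|^2.$$

*Proof* We may assume $d\ne0$. Split $d$ into $\ell=\lceil N/K\rceil$ vectors $d_{(j)}$ with disjoint supports of size at most $K$. The point $x+d$ is the average of the points $x+\ell d_{(j)}$. Convexity and (A1) give the first inequality with the constant $\ell L\le L'$. Adding its instances at $(x,d)$ and $(x+d,-d)$ gives the second. □

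The following quantities are fixed from now on:

$$\Lambda=\sigma_2\max\{8L,4\gamma,\lambda_{\min}\},\qquad T=T_\Lambda,\qquad \theta=\rho^{4/3}\Lambda^{-1/3}=\frac{4T^2}{9\Lambda},\qquad E=\frac{K\theta}4.$$

None of them involves $L_f$ or $\lambda_{\max}$. We also put

$$u_k=\max\{1,\lambda_k/\Lambda\},\qquad U=\max\{5,\lambda^+/\Lambda\},$$

so that $u_k\le U$ for all $k$.

## 3 Global Convergence of the BBIHTA Algorithm

We begin with the feedback between sparsity and steplength. For an index set $S$, let

$$R(x)=f(x)+\Phi(x_{S^c}).\tag{3.1}$$

**Lemma 3.1** *Assume (A1) and $|S|\le K/2$. Let $k\ge2$, $\alpha>0$ and $u\ge1$ satisfy*

$$\max\{R(x^{k-1}),R(x^k)\}\le\alpha K\theta,\qquad \alpha\max\{u,u_{k-1},u_{k-2}\}^{1/3}\le u.$$

*Then $u_k\le u$.*

*Proof* Put $\hat\lambda=u\Lambda/\sigma_2$, so that $\hat\lambda\ge\max\{8Lu,4\gamma,\lambda_{\min}\}$. We show that the first trial value at iteration $k$ is at most $\hat\lambda$, and that every trial value $\lambda\ge\hat\lambda$ is accepted. Together these give $\lambda_k\le\sigma_2\hat\lambda=u\Lambda$.

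By Lemma 2.1, each nonzero entry of $x^k$ contributes at least $\theta u_{k-1}^{-1/3}$ to $\Phi$. Thus $x^k$ has at most $\alpha Ku_{k-1}^{1/3}\le Ku$ nonzero entries outside $S$. The same bound $Ku$ holds for $x^{k-1}$. Lemma 2.2 gives $\lambda_{k-1}^{BB}\le L(3/2+2u)\le\hat\lambda$, which proves the first claim.

Now fix $\lambda\ge\hat\lambda$, and write $x=x^k$, $y=H_\lambda(x)$ and $d=y-x$. Let $N=\|y_{S^c}\|_0$ and

$$L'=L(3/2+u+N/K).$$

Lemma 2.2 holds with this $L'$ for all directions supported in the support of $d$. Apply it to $(\lambda/L')d_{S^c}$ and use $f\ge0$. This gives

$$-\nabla f(x)^Td_{S^c}-\frac\lambda2\|d_{S^c}\|^2\le\frac{L'}\lambda f(x).$$

By (2.3) with $J=S^c$, we get $\Phi(y_{S^c})\le\max\{1,L'/\lambda\}R(x)$. Lemma 2.1 then yields

$$\frac NK\le\alpha\Big(\frac\lambda\Lambda\Big)^{1/3}\max\Big\{1,\frac{L'}\lambda\Big\}.$$

Since $\lambda/\hat\lambda\ge1$,

$$\alpha\Big(\frac\lambda\Lambda\Big)^{1/3}\le\alpha u^{1/3}\frac\lambda{\hat\lambda}\le\frac{u\lambda}{\hat\lambda}\le\frac\lambda{8L}.$$

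Consequently

$$L'\le\tfrac5{16}\lambda+\tfrac18\max\{\lambda,L'\},$$

which forces $L'\le\lambda/2$. Lemma 2.2 and (2.3), now with all indices, give

$$F(y)\le F(x)-\frac\lambda4\|d\|^2\le\bar F_k-\gamma\|d\|^2.$$

So the trial is accepted. □

To start the feedback from an arbitrary point, we need one vector $z$ that fits the data and is not too large.

**(A2)** $f(z)+T\|z\|_1\le E/4$.

Up to constants depending on $\Lambda$, this asks that $K\gtrsim\|z\|_1/\rho^{2/3}+f(z)/\rho^{4/3}$.

**Theorem 3.1** *Assume (A1) and (A2), and let $x^0$ be arbitrary. Define*

$$D=1+\|z\|+\Big(\frac{F(x^0)}\rho\Big)^2,\qquad W=2+(M+1)\Big\lceil\frac{64(\lambda^+D)^2F(x^0)}{\gamma E^2}\Big\rceil,$$

*and $k_*=\big(1+\lceil\log_{3/2}\log_4U\rceil\big)W$. Then, for all $k\ge k_*$,*

$$\lambda_k\le\Lambda,\qquad F(x^k)\le E,\qquad\|x^k\|_0\le K/4.$$

*Proof* Since $\|x\|\le P(x)^2$, we have $\|x^k-z\|\le D$ for all $k$. Let $g^k=-\nabla f(x^k)-\lambda_kd^k$. Then

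$$\|\nabla f(x^{k+1})+g^k\|\le2\lambda^+\|d^k\|.$$

By Lemma 2.1, $(g^k)^Tx^{k+1}=\Phi(x^{k+1})/2$ and $\|g^k\|_\infty\le u_k^{1/3}T$. The convexity inequality $f(x^{k+1})\le f(z)+\nabla f(x^{k+1})^T(x^{k+1}-z)$ therefore gives

$$f(x^{k+1})+\tfrac12\Phi(x^{k+1})\le f(z)+u_k^{1/3}T\|z\|_1+2\lambda^+D\|d^k\|.$$

Using $f\ge0$ and (A2), we obtain

$$F(x^{k+1})\le\tfrac12u_k^{1/3}E+4\lambda^+D\|d^k\|.$$

Hence either $F(x^{k+1})\le u_k^{1/3}E$ or $\|d^k\|>E/(8\lambda^+D)$. With $\delta=\gamma E^2/(8\lambda^+D)^2$, inequality (2.4) yields

$$F(x^{k+1})\le\max\{u_k^{1/3}E,\ \bar F_k-\delta\}.\tag{3.2}$$

Suppose that $u_k\le v$ for all $k\ge k'$. By (3.2) and the monotonicity of $\bar F_k$,

$$\bar F_{k+M+1}\le\max\{v^{1/3}E,\ \bar F_k-\delta\}\qquad(k\ge k').$$

It follows that $F(x^k)\le v^{1/3}E$ for all $k\ge k'+W-2$. Lemma 3.1, with $S=\emptyset$ and $\alpha=v^{1/3}/4$, then gives

$$u_k\le\max\{1,v^{2/3}/4\}\qquad(k\ge k'+W).$$

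Start from $v=U$ and $k'=0$. By induction on $j\ge1$,

$$u_k\le\max\{1,U^{(2/3)^j}/4\}\qquad(k\ge jW).$$

For $j=\lceil\log_{3/2}\log_4U\rceil$ the right-hand side equals $1$. One more round, with $v=1$, gives $F(x^k)\le E$ for $k\ge k_*$. Each nonzero entry of these iterates contributes at least $\theta$ to $F$, so $\|x^k\|_0\le K/4$. □

Theorem 3.1 needs no lower bound on the curvature. To locate the limit, we add one. Let $S$ be the support of $z$, and let $0<\mu\le L$.

**(A3)** $|S|\le K/2$, and $(\nabla f(y)-\nabla f(z))^T(y-z)\ge\mu\|y-z\|^2$ whenever $\|y-z\|_0\le K$ and $f(y)\le E$.

Put

$$\kappa=\Lambda/\mu\ge8,\qquad\tau=\tfrac13\rho^{2/3}\mu^{1/3}\le T/3.$$

**Definition 3.1** The vector $z$ is a *separated stationary point* if

$$-\nabla_if(z)=\varphi'(z_i)\ \text{ and }\ |z_i|\ge12T/\mu\quad(i\in S),\qquad|\nabla_if(z)|\le\tau\quad(i\notin S).$$

This is a condition on the single point $z$, and it does not presuppose minimality. Section 5 verifies it for Gaussian measurements. Its use rests on the following scalar estimates.

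**Lemma 3.2** *For every real $t$,*

$$\tau|t|\le\tfrac14\mu t^2+\tfrac14\varphi(t).\tag{3.3}$$

*Moreover, let $\lambda\ge\mu$ and $(t,g)\in G_\lambda$.*

*(i) If $|\xi|\le\tau$, then $(g-\xi)t\ge\varphi(t)/4-\mu t^2/4$.*

*(ii) If $|\zeta|\ge12T_\lambda/\mu$, then $|\varphi'(\zeta)|\le T_\lambda/3$ and $|g-\varphi'(\zeta)|\le\mu|t-\zeta|/4$.*

*Proof* The arithmetic–geometric mean inequality gives

$$\mu t^2+\tfrac12\varphi(t)+\tfrac12\varphi(t)\ge3(\mu\rho^2/4)^{1/3}|t|\ge4\tau|t|.$$

This is (3.3). Part (i) follows because $gt=\varphi(t)/2$.

In (ii) we have $|\zeta|\ge a_\lambda$, so $|\varphi'(\zeta)|\le T_\lambda/3$. If $|t-\zeta|\ge6T_\lambda/\mu$, then

$$|g-\varphi'(\zeta)|\le4T_\lambda/3\le\mu|t-\zeta|/4.$$

Otherwise every point between $t$ and $\zeta$ has modulus at least $6T_\lambda/\mu\ge a_\mu$. In that case $g=\varphi'(t)$, and $|\varphi''|\le\mu/4$ between $t$ and $\zeta$. □

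Define $B=0$ if $z$ is a separated stationary point. For any other $z$, define

$$B=|S|T^2+\omega^2,\qquad\omega^2=\max_{|I|\le K}\sum_{i\in I}\big(|\nabla_if(z)|-\tau\big)_+^2.$$

**Lemma 3.3** *Assume (A1) and (A3). Let $x$ and $y$ each have at most $K/4$ nonzero entries outside $S$, let $f(y)\le E$, and put $d=y-x$. Suppose that, for some $\lambda\in(0,\Lambda]$, the vector $g=-\nabla f(x)-\lambda d$ satisfies $(y_i,g_i)\in G_\Lambda$ for all $i$. Then*

$$\|y-z\|^2\le32\kappa^2\|d\|^2+8B/\mu^2,\tag{3.4}$$

$$F(y)-F(z)\le64\Lambda\kappa^2\|d\|^2+17\kappa^2B/\Lambda.\tag{3.5}$$

*Proof* Let $h=y-z$, and let $I$ be the union of the supports of $x$, $y$ and $z$. Then $|I|\le K$. By convexity and (A1), the restriction of $f$ to the vectors supported in $I$ has an $L$-Lipschitz gradient. Hence $w=\nabla f(y)+g$ satisfies $\|w_I\|\le2\Lambda\|d\|$.

Write $-\nabla f(z)=\xi+\xi'$ as follows. In the separated case, take $\xi'=0$ and set $N=\omega=0$. Otherwise, obtain $\xi$ by clipping the entries of $-\nabla f(z)$ to $[-\tau,\tau]$, and set $N=|S|$. In both cases $\|\xi'_I\|\le\omega$ and $B=NT^2+\omega^2$. By (A3),

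$$\mu\|h\|^2\le(w+\xi')^Th-(g-\xi)^Th.$$

Lemma 3.2 gives $-(g_i-\xi_i)h_i\le\mu h_i^2/4$ for $i\notin S$, and also for $i\in S$ in the separated case. For the remaining $N$ indices,

$$-(g_i-\xi_i)h_i\le\tfrac43T|h_i|\le\tfrac12\mu h_i^2+T^2/\mu.$$

Therefore

$$\frac\mu2\|h\|^2\le(2\Lambda\|d\|+\omega)\|h\|+\frac{NT^2}\mu\le\frac\mu4\|h\|^2+\frac{8\Lambda^2\|d\|^2+2\omega^2+NT^2}\mu,$$

and (3.4) follows.

Next, (A1) gives

$$F(y)-F(z)\le\frac L2\|h\|^2+\omega\|h\|+\sum_ic_i,\qquad c_i=\varphi(y_i)-\varphi(z_i)-\xi_ih_i.$$

We bound $c_i$ in three cases.

- Let $i\notin S$. Then (3.3) and $\varphi(y_i)\le\Lambda y_i^2$ give $c_i\le\frac14(5\Lambda+\mu)h_i^2$.
- Let $i\in S$ and let $z$ be separated. If $y_iz_i\ge0$, concavity gives $c_i\le0$. Otherwise $|h_i|\ge\max\{|y_i|,|z_i|\}$, so $c_i\le\Lambda h_i^2+T|h_i|/3\le(\Lambda+\mu/4)h_i^2$.
- Let $i\in S$ and let $z$ not be separated. Then $c_i\le\varphi(h_i)+\tau|h_i|$. Since $\varphi(t)\le\Lambda t^2+\theta$ for all $t$, (3.3) gives $c_i\le\frac14(5\Lambda+\mu)h_i^2+\frac54\theta$.

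Now use $\mu\le L\le\Lambda/8$, $\frac54\theta\le T^2/\Lambda$ and $\omega\|h\|\le\Lambda\|h\|^2/4+\omega^2/\Lambda$. We get

$$F(y)-F(z)\le2\Lambda\|h\|^2+B/\Lambda.$$

Substituting (3.4) proves (3.5). □

We can now prove the main convergence theorem.

**Theorem 3.2** *Assume (A1), and let $z$ satisfy (A2) and (A3). For every $x^0\in R^n$, the iterates of Algorithm 2.1 satisfy*

$$\limsup_{k\to\infty}\|x^k-z\|^2\le8B/\mu^2.$$

*In particular:*

*(i) If $\|\nabla f(z)\|_\infty\le\tau$, then $\limsup_k\|x^k-z\|\le3T\sqrt{|S|}/\mu$.*

*(ii) If $z$ is a separated stationary point, then $z$ is the unique global minimizer of (1.1), and $x^k\to z$.*

*Proof* By Theorem 3.1 and Lemma 2.1(i), Lemma 3.3 applies to $x=x^k$ and $y=x^{k+1}$ for all $k\ge k_*$. Since $d^k\to0$, (3.4) gives the displayed bound. This proves (i) and the convergence in (ii).

Because $F$ is continuous and coercive, it has a global minimizer $x^*$. Theorem 3.1 gives $F(x^*)\le E$. By Lemma 2.1(ii), $(x_i^*,-\nabla_if(x^*))\in G_\Lambda$ for all $i$, and hence $\|x^*\|_0\le E/\theta=K/4$. If $z$ is separated, Lemma 3.3 with $x=y=x^*$ gives $x^*=z$. □

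## 4 Complexity of Global Minimization by the BBIHTA Algorithm

As in [21], we call $x$ an $\varepsilon$ global minimizer if $F(x)\le\min F+\varepsilon$. We count the iterations needed to reach one, and then treat continuation. The passage from an error bound to a linear rate under a nonmonotone line search follows a familiar pattern; see [11] for convex problems.

**Theorem 4.1** *Assume (A1), (A3) and one of the following conditions.*

*(a) Condition (A2) holds. In this case $x^0$ is arbitrary and $k_0=k_*$.*

*(b) The function (3.1) satisfies $R(x)\le E$ whenever $F(x)\le F(x^0)$, as it does if $F(x^0)\le E$. In this case $k_0=1+2\lceil\log_3\log_4U\rceil$.*

*Then $x^k$ has at most $K/4$ nonzero entries outside $S$ for $k\ge k_0$. If $\Delta\ge F(x^0)-F(z)$ and $0<\varepsilon<\Delta$, then*

$$F(x^k)\le F(z)+\frac{17\kappa^2B}\Lambda+\varepsilon\quad\text{for all}\quad k\ge k_0+(M+1)\Big\lceil\frac{128\Lambda\kappa^2}\gamma\log\frac\Delta\varepsilon\Big\rceil.\tag{4.1}$$

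*If $z$ is a separated stationary point, then it is the unique global minimizer, the iterates in (4.1) are $\varepsilon$ global minimizers, and $x^k\to z$ R-linearly.*

*Proof* In case (b), Lemma 3.1 with $\alpha=1/4$ gives

$$u_k\le\max\big\{1,\tfrac14\max\{u_{k-1},u_{k-2}\}^{1/3}\big\}\qquad(k\ge2).$$

By induction on $j\ge1$, we have $u_k\le\max\{1,U^{3^{-j}}/4\}$ for $k\ge2j$. Thus $\lambda_k\le\Lambda$ for $k\ge k_0-1$, and the sparsity assertion follows from $R(x^k)\le E$. In case (a) we use Theorem 3.1 instead. In either case Lemma 3.3 applies to $(x^k,x^{k+1})$ for all $k\ge k_0$.

Put

$$F_\circ=F(z)+\frac{17\kappa^2B}\Lambda,\qquad\Delta_k=(\bar F_k-F_\circ)_+,\qquad c=\frac\gamma{64\Lambda\kappa^2}\le1.$$

For $k\ge k_0$, (2.4) and (3.5) give

$$F(x^{k+1})-F_\circ\le\Delta_k-\gamma\|d^k\|^2\le\Delta_k-c\,(F(x^{k+1})-F_\circ).$$

Since $\Delta_k$ is nonincreasing, $\Delta_{k+M+1}\le\Delta_k/(1+c)$. Together with $\Delta_{k_0}\le\Delta$ and $\log(1+c)\ge c/2$, this proves (4.1).

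Let $z$ be separated. Every global minimizer $x^*$ satisfies $R(x^*)\le E$, so the argument in Theorem 3.2 gives $x^*=z$. Hence $F(x^{k+1})\ge F_\circ$, and (2.4) gives $\gamma\|d^k\|^2\le\Delta_k$. By (3.4),

$$\|x^{k+1}-z\|^2\le32\kappa^2\Delta_k/\gamma\qquad(k\ge k_0),$$

and the right-hand side tends to zero geometrically. □

*Remark 4.1* The constants $L_f$ and $\lambda_{\max}$ enter (4.1) only through $k_0$. In case (b) they enter only doubly logarithmically. From iteration $k_0$ on, each line search makes at most $1+\log(\Lambda/\lambda_{\min})/\log\sigma_1$ trials.

Condition (A2) limits the size of the signal relative to $\rho^{2/3}$. The experiments in [21] divide $\rho$ by ten repeatedly, and we show that this removes the limitation. For the rest of the paper $f$ is given by (1.2). The condition

$$\mu\|d\|^2\le\|Ad\|^2\le L\|d\|^2\qquad(\|d\|_0\le K)\tag{4.2}$$

implies (A1), and it implies (A3) for every $z$ with $\|z\|_0\le K/2$. The next lemma is the standard block estimate of $\ell_p$ recovery theory [5,8].

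**Lemma 4.1** *Assume (4.2), $K\ge2$ and $|S|\le K/2$, and let $\ell=\lfloor K/2\rfloor$. For every $h\in R^n$,*

$$\|h\|\le\mu^{-1/2}\|Ah\|+2(L/\mu)^{1/2}\ell^{-3/2}P(h_{S^c})^2.$$

*Proof* Order $S^c$ by decreasing $|h_i|$ and cut it into blocks $I_1,I_2,\dots$ of size $\ell$, the last possibly smaller. For $j\ge2$ we have $\|h_{I_j}\|\le\ell^{-3/2}P(h_{I_{j-1}})^2$. Hence

$$\Sigma\triangleq\sum_{j\ge2}\|h_{I_j}\|\le\ell^{-3/2}P(h_{S^c})^2.$$

By (4.2), $\sqrt\mu\,\|h_{S\cup I_1}\|\le\|Ah\|+\sqrt L\,\Sigma$. The result follows from $\|h\|\le\|h_{S\cup I_1}\|+\Sigma$. □

**Theorem 4.2** *Assume (4.2) with $K\ge25000\kappa^2s$ and $s\ge1$. Let $b=Az+\nu$ with $\|z\|_0\le s$. Put $\rho_j=10^{-j}\rho_0$ and $\theta_j=\rho_j^{4/3}\Lambda^{-1/3}$. Given any $x^0$, take $\rho_0$ so large that $f(x^0)+\rho_0P(x^0)\le\theta_0$.*

*In stage $j=0,1,\dots$, run Algorithm 2.1 with $\rho=\rho_j$, starting from the previous output (from $x^0$ if $j=0$), for at least*

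$$1+2\lceil\log_3\log_4U\rceil+(M+1)\lceil1025\Lambda\kappa^2/\gamma\rceil$$

*iterations. Then the output $x^{(j)}$ of every stage with $s\theta_j\ge\|\nu\|^2$ satisfies*

$$\|x^{(j)}-z\|\le19\kappa\sqrt{s\theta_j/\mu}.\tag{4.3}$$

*If $\nu=0$, then $x^{(j)}\to z$ geometrically. In that case, for all large $j$, stage $j$ converges to the unique global minimizer of its problem if it is continued indefinitely.*

*Proof* Fix a stage with $s\theta_j\ge\|\nu\|^2$, drop the index $j$, and put $V=\kappa^2s\theta$. For any $x$, let $h=x-z$. Hölder's inequality gives $P(h_S)\le s^{3/4}\|h\|^{1/2}$. By Lemma 4.1 and the lower bound on $K$,

$$\Phi(h_S)\le\rho s^{3/4}\mu^{-1/4}\|Ah\|^{1/2}+\tfrac12\Phi(x_{S^c}).$$

By Young's inequality, the first term on the right is at most $\frac18\|Ah\|^2+\kappa^{1/3}s\theta$. Since $\|Ah\|^2\le4f(x)+2\|\nu\|^2$,

$$|\Phi(x_S)-\Phi(z)|\le\Phi(h_S)\le\tfrac12R(x)+\tfrac14\|\nu\|^2+\kappa^{1/3}s\theta.$$

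Also $F(x)-F(z)=R(x)-\frac12\|\nu\|^2+\Phi(x_S)-\Phi(z)$, and $\frac34+\kappa^{1/3}\le\frac12\kappa^2$. Therefore, for every $x$,

$$R(x)\le2(F(x)-F(z))+V,\qquad F(x)-F(z)\le\tfrac32R(x)+\tfrac12V.\tag{4.4}$$

We claim that each of these stages starts at a point with $R\le2000V$. This holds for stage $0$ by the choice of $\rho_0$.

Suppose that it holds for the present stage. By (4.4), the starting point has $F-F(z)\le3001V$, and its whole sublevel set has $R\le6003V\le E$. So Theorem 4.1(b) applies. By (4.2), $\omega^2\le L\|\nu\|^2$, whence

$$17\kappa^2B/\Lambda\le17\big(\tfrac94+\tfrac18\big)V\le41V.$$

Take $\Delta=3001V$ and $\varepsilon=V$ in (4.1). The output satisfies $F-F(z)\le42V$, and so $R\le85V$. Passing to the next stage does not increase $R$, and it divides $V$ by $10^{4/3}$. Since $85\cdot10^{4/3}<2000$, the claim follows by induction.

The output also satisfies $\|x^{(j)}-z\|_0\le K$. Hence

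$$\mu\|x^{(j)}-z\|^2\le4R(x^{(j)})+2\|\nu\|^2\le341V,$$

which gives (4.3).

Finally let $\nu=0$. By (4.2) and the implicit function theorem, the stationarity equations on $S$ have a solution $\hat x=z+O(\rho)$ with support $S$ as $\rho\to0$. Then $\nabla f(\hat x)=O(\rho)=o(\tau)$ and $T\to0$, so $\hat x$ is separated for small $\rho$. Apply Theorem 4.1(b) with $\hat x$ in place of $z$. The function $R$ is unchanged. □

If $0<\|\nu\|^2\le s\theta_0$, the last stage covered by (4.3) has error at most $90\kappa\|\nu\|/\sqrt\mu$.

## 5 Comparison with the IHTA Algorithm on Gaussian Measurements

In this section $3\le m\le n$, and $A$ has independent $N(0,1/m)$ entries. We write $A_i$ for its $i$th column and $A_S$ for the submatrix with columns in $S$. Signals, noise vectors and $\rho$ are fixed before $A$ is drawn, unless stated otherwise. The positive constants $c$ and $C$ may change from line to line.

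We use three standard facts, in which the constants are absolute. Each holds with probability at least $1-2e^{-cm}$.

- **(F1)** If $K\le n$ and $m\ge CK\log(en/K)$, then (4.2) holds with $\mu=1/2$ and $L=3/2$ [8, Chap. 9].
- **(F2)** $\|A\|\le\sqrt{n/m}+2$ [8, Chap. 9].
- **(F3)** If $n\ge2m$, then every $v\in R^m$ equals $Ay$ for some $y$ with $\|y\|_1\le C\sqrt{m/\log(en/m)}\,\|v\|$ (see [19] and [8, Chap. 11]).

With $\mu=1/2$ and $L=3/2$, we have $\Lambda=\sigma_2\max\{12,\lambda_{\min}\}$. Thus (F1) and Theorem 4.2 show that, with high probability, BBIHTA with continuation recovers all $s$-sparse vectors simultaneously from $O(s\log(en/s))$ measurements.

For fixed $\rho$ we need a separated stationary point. We construct it on the true support, as in [16], and control its entries by a leave-one-out argument, as in [7]. Put $t=\rho^{2/3}$.

**Lemma 5.1** *Let $b=Az+\nu$, where $z$ has support $S$ of size $s\ge1$. Suppose that*

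$$\min_{i\in S}|z_i|\ge4t,\qquad m\ge64(s+\|\nu\|^2/t^2)\log n.$$

*Outside an event of probability at most $2/n$, the following holds. If $A_S^TA_S\succeq I/2$, then some $\hat x$ with support $S$ satisfies*

$$\|\hat x-z\|_\infty\le2t,\qquad 2f(\hat x)\le\|\nu\|^2+st^2,$$

$$-\nabla_if(\hat x)=\varphi'(\hat x_i)\quad(i\in S),\qquad|\nabla_if(\hat x)|\le t/4\quad(i\notin S).$$

*Proof* For $i\in S$, let $\psi_i$ be the $C^1$ function that equals $\varphi(z_i+\cdot)$ on $[-2t,2t]$ and is affine on each side of this interval. Then $|\psi_i'|\le t/2$, $|\psi_i'(0)|\le t/4$, and $\psi_i'$ is $\frac14$-Lipschitz. For $h$ supported in $S$, define

$$Q(h)=\tfrac12\|Ah-\nu\|^2+\sum_{i\in S}\psi_i(h_i).$$

For each $i\in\{1,\dots,n\}$, let $S_i=S\setminus\{i\}$. If $A_{S_i}^TA_{S_i}\succeq I/2$, then $Q$ is $\frac14$-strongly convex on the vectors supported in $S_i$, and we let $h^{(i)}$ be its minimizer there. Otherwise we let $h^{(i)}=0$. The residual $r^{(i)}=\nu-Ah^{(i)}$ is independent of $A_i$.

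In the first case, stationarity gives $\|A_{S_i}^Tr^{(i)}\|^2\le st^2/4$. So the projection of $r^{(i)}$ onto the range of $A_{S_i}$ has squared norm at most $st^2/2$. Its orthogonal component equals that of $\nu$. In both cases, therefore,

$$\|r^{(i)}\|^2\le\|\nu\|^2+st^2.$$

Given $r^{(i)}$, the variable $A_i^Tr^{(i)}$ is centered normal with variance at most $t^2/(64\log n)$. With probability at least $1-2/n$, we thus have $|A_i^Tr^{(i)}|\le t/4$ for all $i$.

Assume this, and assume $A_S^TA_S\succeq I/2$. Let $\hat h$ minimize $Q$. For $i\in S$, only the $i$th component of $\nabla Q(h^{(i)})$ can be nonzero, and its modulus is at most $t/4+t/4$. Strong convexity gives

$$|\hat h_i|\le\|\hat h-h^{(i)}\|\le2t.$$

Hence $\hat x=z+\hat h$ satisfies the stationarity equations on $S$. The argument above also bounds the residual of $\hat h$, which gives the bound on $f(\hat x)$. For $i\notin S$ we have $h^{(i)}=\hat h$, so $|\nabla_if(\hat x)|\le t/4$. □

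**Theorem 5.1** *There is a constant $C\ge4$, depending only on $\sigma_2$ and $\lambda_{\min}$, with the following property. Let $b=Az+\nu$ with $z\ne0$, and suppose that*

$$\min_{z_i\ne0}|z_i|\ge C\rho^{2/3},\qquad m\ge C\Big(\frac{\|z\|_1}{\rho^{2/3}}+\frac{\|\nu\|^2}{\rho^{4/3}}\Big)\log n.\tag{5.1}$$

*Then the following statements hold with probability at least $1-3/n$.*

*(i) Problem (1.1) has a unique global minimizer $\hat x$. It has the same sign pattern as $z$, and $\|\hat x-z\|_\infty\le2\rho^{2/3}$.*

*(ii) Algorithm 2.1 converges R-linearly to $\hat x$ from every starting point.*

*(iii) Suppose also that $m\ge C\rho^{-4/3}\|z\|^2\log n$ and $0<\varepsilon<F(0)$. From every $x^0$ with $F(x^0)\le F(0)$, an $\varepsilon$ global minimizer is found in*

$$O\big(\log\log(n+\lambda_{\max})+\log(F(0)/\varepsilon)\big)$$

*iterations. The implied constant depends only on $M$, $\gamma$, $\sigma_2$ and $\lambda_{\min}$.*

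*Proof* Take $K=\lfloor cm/\log n\rfloor$, with $c$ small enough for (F1). By (5.1), $s=\|z\|_0\le\|z\|_1/(4t)$ and $m\ge C\log n$. For large $C$, the conclusions of (F1) and Lemma 5.1 hold together with probability at least $1-3/n$, and $s\le K/2$.

We have $T=\frac32\Lambda^{1/3}t$ and $t/4\le\tau$. So the point $\hat x$ of Lemma 5.1 is separated once $C\ge2+36\Lambda^{1/3}$. Moreover,

$$f(\hat x)+T\|\hat x\|_1\le\|\nu\|^2+3\Lambda^{1/3}t\|z\|_1,\qquad \frac E4=\frac{Kt^2}{16\Lambda^{1/3}}.$$

Thus $\hat x$ satisfies (A2) for large $C$. Theorem 4.1(a) gives (i) and (ii).

Under the additional hypothesis of (iii), $F(0)\le\frac32\|z\|^2+\|\nu\|^2\le E$ for large $C$. We may take $L_f=\|A\|^2\le\sum_i\|A_i\|^2\le3n/2$. Theorem 4.1(b) now gives (iii). □

*Remark 5.1* Let $\|\nu\|\le\sigma$, and take $\rho^{2/3}$ to be a large constant multiple of $\sigma\sqrt{\log n/m}$. Then (5.1) asks for nonzero entries of at least that order, and for $\|z\|_1\lesssim\sigma\sqrt{m/\log n}$. For fixed $\sigma$, the latter is the order of the $\ell_1$ radius allowed in [14]. No $\ell_1$ constraint is imposed on the algorithm here.

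We turn to lower bounds. From now on $z\in\{0,\pm1\}^n$ has support $S$ of size $s$, and $b=Az$. Put $K_*=m/\log(en/m)$. The second estimate in the next lemma is an $\ell_p$ quotient property of the kind proved by Saab and Yılmaz [15]. We derive it from (F3) by Maurey's sampling argument.

**Lemma 5.2** *Let $1\le s\le n/2$ and $C\log n\le m\le n/4$. With probability at least $1-1/n$, we have $\|b\|^2\le2s$, $\frac12\le\|A_i\|^2\le\frac32$ for all $i$, and, for all $v\in R^m$,*

$$\|v\|\le C\sqrt{K_*}\,\|A_{S^c}^Tv\|_\infty,\tag{5.2}$$

$$\min\{P(y):Ay=v,\ y_S=0\}\le CK_*^{3/4}\|v\|^{1/2}.\tag{5.3}$$

*Proof* The norm bounds follow from chi-squared tail estimates. Apply (F3) to $A_{S^c}$. Every $v$ then equals $Ay$ with $y_S=0$ and $\|y\|_1\le C_0\sqrt{K_*}\|v\|$, for an absolute constant $C_0$. The identity $\|v\|^2=y^TA^Tv$ gives (5.2).

Let $v\ne0$. Draw the vector $\|y\|_1\operatorname{sgn}(y_i)e_i$ with probability $|y_i|/\|y\|_1$, and let $y'$ be the average of $N=\lceil6C_0^2K_*\rceil$ independent draws. Then

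$$\mathbb E\|Ay'-v\|^2\le\frac{3\|y\|_1^2}{2N}\le\frac{\|v\|^2}4.$$

Some outcome therefore has $\|Ay'-v\|\le\|v\|/2$. Since $K_*\ge1$, it also satisfies

$$P(y')\le\sqrt{N\|y\|_1}\le CK_*^{3/4}\|v\|^{1/2}.$$

Repeat the construction on the remainder $v-Ay'$, and so on, and add the resulting vectors. The function $P$ is subadditive and the bounds decrease geometrically, so (5.3) follows. □

The next theorem produces a trap for any half thresholding method whose steps are no longer than $1/\lambda$.

**Theorem 5.2** *There is an absolute constant $c>0$ with the following property. In the setting of Lemma 5.2, let $\rho,\lambda>0$ and $\eta\in(0,1)$ satisfy*

$$K_*\le cs\max\{\lambda^{2/3},(\lambda/\rho)^{4/9}\},\qquad\log(2s/\eta)\le c\lambda^{2/3}\log(en/m).\tag{5.4}$$

*With probability at least $1-\eta-1/n$, for every finite $\lambda'\ge\lambda$ there is a nonempty open set $\mathcal O\subset R^n$ such that every sequence with*

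$$x^0\in\mathcal O,\qquad x^{k+1}=H_{\lambda_k}(x^k),\qquad\lambda_k\in[\lambda,\lambda'],\qquad F(x^k)\le F(x^0)$$

*satisfies $x^k_S=0$ for all $k\ge1$.*

*Proof* Consider the restricted problem $\tilde F=\min\{F(x):x_S=0\}$. It depends only on $A_{S^c}$ and $b$, which are independent.

As a function of $b$, the quantity $\tilde F-\|b\|^2/2$ is finite and concave, and $-A\tilde x$ is a supergradient for every restricted minimizer $\tilde x$. A finite concave function is differentiable almost everywhere, and $b$ has a density. Almost surely, therefore, all restricted minimizers have the same residual $r=b-A\tilde x$.

On the event of Lemma 5.2, Lemma 2.1(ii) gives $\|A_{S^c}^Tr\|_\infty\le T_{3/2}$. By (5.2),

$$\|r\|\le C\sqrt{K_*}\,\rho^{2/3}.\tag{5.5}$$

Comparing $\tilde x$ with $0$ and with the vector from (5.3) gives

$$\tilde F\le\min\{s,\ C\rho K_*^{3/4}s^{1/4}\}.\tag{5.6}$$

Stationarity gives $b^Tr=\|r\|^2+\Phi(\tilde x)/2$, which lies in $[0,2\tilde F]$. Since $\min\{p,q\}\le p^{1/3}q^{2/3}$, (5.6) implies

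$$\frac{|b^Tr|}s\le C\min\Big\{\rho^{2/3}\Big(\frac{K_*}s\Big)^{1/2},\ \rho\Big(\frac{K_*}s\Big)^{3/4}\Big\}<\frac{T_\lambda}2.$$

The last inequality follows from the first condition in (5.4) when $c$ is small.

For $i\in S$, the Gaussian vector $A_i'=A_i-z_ib/s$ is independent of $(b,A_{S^c})$, and hence of $r$. Its covariance is at most $I/m$. With probability at least $1-\eta$,

$$\max_{i\in S}|(A_i')^Tr|\le\|r\|\sqrt{2\log(2s/\eta)/m}.$$

By (5.5) and the second condition in (5.4), the right-hand side is below $T_\lambda/2$. Thus, with the stated probability,

$$\max_{i\in S}|\nabla_if(x)|<T_\lambda\tag{5.7}$$

holds at every restricted minimizer $x$.

By compactness, there is $\delta>0$ such that (5.7) holds throughout

$$\Omega=\{x:x_S=0,\ F(x)\le\tilde F+\delta\}.$$

Define

$$\mathcal O=\{x:F(x)<\tilde F+\delta,\ \ \lambda'|x_i|+|\nabla_if(x)|<T_\lambda\ \text{ for all }i\in S\}.$$

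This set is open and contains $\tilde x$. By (2.2), a step from a point of $\mathcal O\cup\Omega$ with $\lambda_k\in[\lambda,\lambda']$ produces a vector that vanishes on $S$. Since $F(x^k)\le F(x^0)$, induction gives $x^k\in\Omega$ for all $k\ge1$. □

We say that a method *recovers $z$ globally* with parameter $\rho$ if three things hold: (1.1) has a unique global minimizer $\hat x$, $\|\hat x-z\|_\infty\le1/2$, and the method converges to $\hat x$ from every starting point. By IHTA we mean the iteration (2.1) with the constant steplength $0.99/\|A\|^2$ used in [21].

**Theorem 5.3** *Fix $\beta\in(0,1)$. There are $c,C>0$, depending only on $\beta$, $\sigma_2$ and $\lambda_{\min}$, with the following property. Let $n\ge C$, $1\le s\le n^{1-\beta}$ and $C\log n\le m\le n/4$. Let $z\in\{0,\pm1\}^n$ be fixed with $\|z\|_0=s$, let $b=Az$, and put*

$$m_*=(s\log n)^{3/5}n^{2/5}.$$

*Each of the following conclusions holds with probability at least $1-3/n$.*

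*(i) If $m\ge Cs\log n$, then BBIHTA recovers $z$ globally, for a suitable constant $\rho$.*

*(ii) If $m\le cs\log n$, then for no $\rho$ does (1.1) have a global minimizer $x$ with $\|x-z\|_\infty\le1/2$.*

*(iii) If $m\ge Cm_*$, then IHTA recovers $z$ globally, for a suitable $\rho$ depending on $m$ and $n$.*

*(iv) If $m\le cm_*$ and $\rho>0$ is any fixed number, then there is a nonempty open set of starting points from which all later IHTA iterates vanish on the support of $z$.*

*Proof* (i) Apply Theorem 5.1 with $\rho^{2/3}$ equal to the reciprocal of its constant.

(ii) For large $n$ we have $\log(en/m)\ge\frac\beta2\log n$, so $K_*\le2cs/\beta$. On the event of Lemma 5.2, (5.6) holds for all $\rho$. For small $c$ it gives $\tilde F<\rho s/\sqrt2$. Every $x$ with $\|x-z\|_\infty\le1/2$ has $F(x)\ge\rho s/\sqrt2$, so it is not a global minimizer.

(iii) Put $\lambda'=5n/m$, and choose $\rho$ so that $T_{\lambda'}=1/48$. This means $t=(\lambda')^{-1/3}/72$. For large $n$ we have $m_*\ge s\log n$. Hence (F1) with $K=\lfloor c_0m/\log n\rfloor$ for a small absolute $c_0$, (F2) and Lemma 5.1 hold together with probability at least $1-3/n$.

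On this event $\|A\|^2/0.99\le\lambda'$. The point $\hat x$ of Lemma 5.1 satisfies $\|\hat x-z\|_\infty\le1/2$, so

$$|\hat x_i|\ge\tfrac12=12T_{\lambda'}/\mu\qquad(i\in S).$$

We claim that $\hat x$ is the only point $x$ for which $g=-\nabla f(x)$ satisfies $(x_i,g_i)\in G_{\lambda'}$ for all $i$. For such a point,

$$\|Ax-b\|^2+\tfrac12\Phi(x)=g^Tz\le sT_{\lambda'},$$

so $p\triangleq P(x_{S^c})\le s/\rho$. Put $h=x-\hat x$ and $\xi=-\nabla f(\hat x)$. Lemmas 3.2 and 4.1 give

$$\|Ah\|^2=-(g-\xi)^Th\le\frac\mu4\|h\|^2-\frac{\rho p}4\le\frac12\|Ah\|^2+\frac{3p^4}{\ell^3}-\frac{\rho p}4.\tag{5.8}$$

If $p>0$, then $\ell^3\le12p^3/\rho\le12s^3/\rho^4$. Here $\ell=\lfloor K/2\rfloor$ is of order $m/\log n$, and $\rho^{-4/3}$ is of order $(n/m)^{2/3}$. So $m$ is at most an absolute constant times $m_*$, contrary to the hypothesis for large $C$. Thus $p=0$. Now (5.8) gives $Ah=0$, and Lemma 4.1 gives $h=0$. This proves the claim.

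Every global minimizer has the property in the claim, by Lemma 2.1(ii). Each IHTA step lowers $F$ by at least a fixed positive multiple of $\|d^k\|^2$, so the iterates are bounded and $d^k\to0$. Since $G_{\lambda'}$ is closed, every accumulation point has the same property. Therefore $\hat x$ is the unique global minimizer, and $x^k\to\hat x$.

(iv) On the event of Lemma 5.2,

$$\|A\|^2\ge\frac1m\sum_i\|A_i\|^2\ge\frac n{2m}.$$

Apply Theorem 5.2 with $\lambda=n/(2m)$ and $\eta=1/n$. For large $n$ we have $n/m\ge n^{\beta/2}$, so the second condition in (5.4) holds. The first follows, for small $c$, from $\log(en/m)\ge\frac\beta2\log n$ and $m^{5/3}\le c^{5/3}sn^{2/3}\log n$. IHTA does not increase $F$, so the conclusion applies to it. □

*Remark 5.2* The two methods also differ in speed. In the setting of the proof of (iii), let $\lambda=\|A\|^2/0.99$, and suppose that two consecutive IHTA iterates have the sign pattern of $\hat x$. On the coordinates in $S$,

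$$(\lambda I+\Gamma)(x^{k+1}-\hat x)=(\lambda I-A_S^TA_S)(x^k-\hat x),$$

where $\Gamma$ is diagonal and its entries are divided differences of $\varphi'$ lying in $[-\lambda/4,0]$. Hence

$$\|x^{k+1}-\hat x\|\ge(1-3m/n)\|x^k-\hat x\|.$$

The rate of BBIHTA in Theorem 5.1 does not depend on $n/m$.

## 6 Final Remarks

Under restricted curvature, size and separation conditions, BBIHTA without its stopping test finds the global minimizer of the $L_{1/2}$ regularized problem from every starting point, at a linear rate. For sparse sign vectors with $s\le n^{1-\beta}$ and Gaussian measurements, it does so as soon as the global minimizer itself recovers the signal, up to a constant factor in the number of measurements. The usual constant steplength needs polynomially more.

The constants have not been optimized and are far too large to predict small experiments. The lower bound for IHTA concerns a fixed $\rho$ and unfavorable starting points. It does not exclude success from a well-chosen start or with continuation.

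The dependence on $\rho$ in (5.1) cannot be removed, but we have not determined its exact order. For sign vectors and small $\rho$, order $s\rho^{-2/3}\log n$ measurements suffice. Theorem 5.2 with $\lambda=\lambda_{\min}$ shows that order $s\rho^{-4/9}\log(en/m)$ are necessary whenever the second condition in (5.4) holds. The correct exponent of $\rho$ remains open.

## References

1. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
2. Birgin, E.G., Martínez, J.M., Raydan, M.: Nonmonotone spectral projected gradient methods on convex sets. SIAM J. Optim. **10**, 1196–1211 (2000)
3. Blumensath, T., Davies, M.E.: Normalized iterative hard thresholding: guaranteed stability and performance. IEEE J. Sel. Top. Signal Process. **4**, 298–309 (2010)
4. Brito, J.M.M., Lara, F., Yuan, Y.: A proximal gradient method for nonconvex nonsmooth optimization with applications. arXiv:2610.32750 (2026)
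5. Chartrand, R.: Exact reconstruction of sparse signals via nonconvex minimization. IEEE Signal Process. Lett. **14**, 707–710 (2007)
6. Chen, X., Ge, D., Wang, Z., Ye, Y.: Complexity of unconstrained $L_2$–$L_p$ minimization. Math. Program. **143**, 371–383 (2014)
7. El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B.: On robust regression with high-dimensional predictors. Proc. Natl. Acad. Sci. USA **110**, 14557–14562 (2013)
8. Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkhäuser, New York (2013)
9. Gong, P., Zhang, C., Lu, Z., Huang, J., Ye, J.: A general iterative shrinkage and thresholding algorithm for non-convex regularized optimization problems. In: Proceedings of the 30th International Conference on Machine Learning (2013)
10. Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)
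11. Hager, W.W., Phan, D.T., Zhang, H.: Gradient-based methods for sparse recovery. SIAM J. Imaging Sci. **4**, 146–165 (2011)
12. Hu, Y., Hu, X., Yang, X.: On convergence of iterative thresholding algorithms to approximate sparse solution for composite nonconvex optimization. Math. Program. **211**, 181–206 (2025)
13. Hu, Y., Li, C., Meng, K., Yang, X.: Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems. J. Glob. Optim. **79**, 853–883 (2021)
14. Loh, P.-L., Wainwright, M.J.: Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. J. Mach. Learn. Res. **16**, 559–616 (2015)
15. Saab, R., Yılmaz, Ö.: Sparse recovery by non-convex optimization – instance optimality. Appl. Comput. Harmon. Anal. **29**, 30–48 (2010)
16. Wainwright, M.J.: Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inf. Theory **55**, 2183–2202 (2009)
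17. Wang, Y., Zeng, J., Peng, Z., Chang, X., Xu, Z.: Linear convergence of adaptively iterative thresholding algorithms for compressed sensing. IEEE Trans. Signal Process. **63**, 2957–2971 (2015)
18. Wang, Z., Liu, H., Zhang, T.: Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. Ann. Stat. **42**, 2164–2201 (2014)
19. Wojtaszczyk, P.: Stability and instance optimality for Gaussian measurements in compressed sensing. Found. Comput. Math. **10**, 1–13 (2010)
20. Wright, S.J., Nowak, R., Figueiredo, M.: Sparse reconstruction by separable approximation. IEEE Trans. Signal Process. **57**, 2479–2493 (2009)
21. Wu, L., Sun, Z., Li, D.-H.: A Barzilai–Borwein-like iterative half thresholding algorithm for the $L_{1/2}$ regularized problem. J. Sci. Comput. **67**, 581–601 (2016)
22. Xiao, L., Zhang, T.: A proximal-gradient homotopy method for the sparse least-squares problem. SIAM J. Optim. **23**, 1062–1091 (2013)
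23. Xu, Z., Chang, X., Xu, F., Zhang, H.: $L_{1/2}$ regularization: a thresholding representation theory and a fast solver. IEEE Trans. Neural Netw. Learn. Syst. **23**, 1013–1027 (2012)
24. Zeng, J., Lin, S., Wang, Y., Xu, Z.: $L_{1/2}$ regularization: convergence of iterative half thresholding algorithm. IEEE Trans. Signal Process. **62**, 2317–2329 (2014)
25. Zhang, C.-H., Zhang, T.: A general theory of concave regularization for high-dimensional sparse estimation problems. Stat. Sci. **27**, 576–593 (2012)
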